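# Parallel Tangents: A Short Proof of Partial Identifiability under Latent Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation (MSDA) transfers a predictor from several labeled domains to an unlabeled one. Liu et al. (2025) study this problem under latent covariate shift. Their main theorem identifies the latent content variable up to an invertible map. Its proof imports the separation of the latent coordinates from nonlinear ICA, where the general argument passes through mixed second derivatives.

We give a self-contained proof that differentiates only once. Each true sufficient statistic traces a plane curve, and it is also a sum of independent terms, one for each estimated coordinate. The velocities of these terms are all tangent to the curve. If two terms were present, the curve would therefore be straight. We state explicitly the regularity that the original proof uses, and show that the theorem fails without it. For injective sufficient statistics, including the Gaussian ones, the mixing function need only be measurable.

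## 1 Introduction

In MSDA, an input $x$ and a label $y$ have a joint distribution that depends on a domain index $u$. Labels are observed only in the source domains, so prediction in the target requires something to stay fixed. Latent covariate shift (LCS), introduced by Liu et al. (2025), fixes $p(y\mid z_c)$, where $z_c$ is a latent content variable whose own distribution may vary.

This invariance is useful only if $z_c$ can be recovered. Proposition 4.2 of Liu et al. provides that guarantee in three steps:

1. The sufficient statistics of the true and estimated latent noises are affinely related.
2. Each true noise coordinate corresponds to a single estimated coordinate.
3. The label tells content coordinates from style coordinates.

The difficulty lies in the second step, for which they refer to Sorrenson et al. (2020).

We prove that step directly, from one observation: *independent random vectors that are almost surely parallel lie on a fixed line, unless all but one of them vanish.* In the differentiable setting of the original proof, our entire argument is Appendix A.2. It needs no auxiliary lemma and no result from ICA. Appendix A.3 extends it to measurable mixing functions.

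## 2 Related Work

**Affine identification of sufficient statistics.** Comparing log-densities across domains goes back to Hyvärinen and Morioka (2016). Khemakhem et al. (2020) combine it with deconvolution of the observation noise. Measure-theoretic formulations appear in Xi and Bloem-Reddy (2023) and Yi et al. (2026). Our Step I is this known argument, and our Step III is that of Liu et al.

**Separating the coordinates.** Sorrenson et al. (2020) treat the common two-parameter families by exploiting the nonlinear relation between their two statistics. We exploit the same feature. The shortest general argument known to us takes mixed second derivatives (Hyvärinen et al., 2019; Khemakhem et al., 2020, Theorem 2; Kong et al., 2022), and recent treatments retain it (Yi et al., 2026). It has three ingredients:

- second derivatives of the statistics and of the mixing function;
- linear independence of the first and second derivatives of the statistics, either assumed pointwise or derived in separate lemmas;
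- a continuity argument that turns pointwise sparsity of an invertible Jacobian into one global permutation.

Our Step II uses none of them. It shows directly that certain constant matrices vanish, so its conclusion is global from the start. It also does not need the affine relation to be invertible.

**First-order and nonsmooth arguments.** Li et al. (2023) use first derivatives to separate domain-varying variables from invariant ones, whereas under LCS both content and style vary. Kivva et al. (2022) and Wu (2026) treat piecewise affine mixing with Gaussian mixture priors. The classical relative of our Step II is the solution of Pexider's equation $a(s+t)=b(s)+c(t)$ by comparing its two partial derivatives (see Aczél, 1966, for this equation). We are not aware of an earlier use of the tangent argument for the present identifiability problem.

## 3 The Latent Causal Model for LCS

The latent noise $n=(n_1,\dots,n_\ell)$ takes values in a fixed product of open intervals. It splits into content noise $n_c=(n_i)_{i\in C}$ and style noise $n_s=(n_i)_{i\notin C}$. The model is

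$$p_u(n)=\prod_{i=1}^{\ell}\frac{q_i(n_i)}{Z_i(u)}\exp\big(\eta_i(u)^{\top}T_i(n_i)\big),\tag{1}$$

$$z_c=g_c(n_c),\qquad z_s=g_{s2}\big(g_{s1}(z_c)+n_s\big),\tag{2}$$

$$x=f(z_c,z_s)+\varepsilon.\tag{3}$$

Here $T_i$ and $\eta_i$ take values in $\mathbb R^2$, and $q_i>0$. Liu et al. take $q_i=1$. The maps $g_c$ and $g_{s2}$ are invertible. The label is generated from $z_c$ and independent randomness. The noise $\varepsilon$ has a fixed law and is independent of everything else. All maps are Borel, and we use the standard fact that a Borel injection between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse.

The map $g:n\mapsto z$ is invertible, since $n_c=g_c^{-1}(z_c)$ and $n_s=g_{s2}^{-1}(z_s)-g_{s1}(z_c)$. When $f$ is a bijection onto a set $\mathcal X$, so is $F=f\circ g$.

**The estimated model.** Hats denote a second model of the same form, with the same $\ell$, the same $\mathcal X$ and the same law of $\varepsilon$. The recovered variables are those that it assigns to the noise-free observation:

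$$\hat n=\hat F^{-1}(F(n)),\qquad \hat z_c=\hat g_c(\hat n_c).$$

Thus $n=\phi(\hat n)$ for the bijection $\phi=F^{-1}\circ\hat F$.

**The use of labels.** As in Step III of Liu et al., content is recognized by its dependence on the label given the domain:

- **(D)** In each model, the content coordinates are exactly the noise coordinates that are dependent on $y$ in at least one source domain.

For the true model, this is the dependence that Liu et al. read from their causal graph. For the estimated model, it is the rule that selects the index set $\hat C$.

**Regularity.** We use the following two conditions.

- **(R1)** Each statistic $T$ among the $T_i$ and $\hat T_k$ is differentiable almost everywhere (a.e.), and $v^\top T'=0$ a.e. only for $v=0$. Also, $T_i'\ne0$ a.e.
- **(R2)** At least one of the following holds: **(a)** $\phi$ is differentiable or locally Lipschitz; **(b)** every $T_i$ is injective.

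The original statement lists no regularity, but its proof relies on (R1) and (R2a). It changes variables through $F$ and $\hat F$ using their Jacobians. It invokes linearly independent values of $T'$. It also draws on Sorrenson et al., whose Theorem 1 assumes that the derivatives of the statistics exist and are nonzero a.e. For a differentiable statistic, the condition on $v$ just says that the family has two parameters rather than one.

Alternative (R2b) is an extension that asks nothing of the mixing beyond measurability. Both (R1) and (R2b) hold for the five families named by Liu et al.: Gaussian, inverse Gaussian, Beta, Gamma and inverse Gamma.

## 4 Identifiability Analysis

The assumptions of Liu et al. are as follows.

- **(i)** The characteristic function of $\varepsilon$ vanishes only on a null set.
- **(ii)** The mixing functions are bijective.
- **(iii)** For some domains $u_0,\dots,u_{2\ell}$, the $2\ell\times2\ell$ matrix $L$ with columns $\eta(u_j)-\eta(u_0)$, $1\le j\le 2\ell$, is invertible. Here $\eta$ stacks the $\eta_i$.

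We first show that some regularity must be read into the theorem, and then state the theorem itself.

### 4.1 Without Regularity: A Non-identifiability Result

**Proposition 4.1.** *There are pairs of models that satisfy (i)–(iii) and (D), have the same $p(x,y\mid u)$, and for which $z_c$ is not almost surely a function of $\hat z_c$. One such pair satisfies (R1), and another satisfies (R2).*

**Proof sketch.** Compose the mixing with an area-preserving map that mixes content with style but changes neither the statistics nor the label. Appendix A.1 gives two such maps.

**Intuition.** The domains act on $n$ only through its sufficient statistics. Information that the statistics discard can move between coordinates unless regularity prevents it.

### 4.2 Partial Identifiability: Recovering $z_c$

**Proposition 4.2** (Liu et al., 2025, Proposition 4.2). *Let the true and estimated models follow (1)–(3), with regularity (R1) and (R2), and assume (i)–(iii). Suppose the estimated model matches $p(x\mid u)$ and content is recognized as in (D). Then*

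$$z_c=h(\hat z_c)$$

*for an invertible map $h$ that does not depend on the domain.*

Under (R2a), the identity and the invertibility hold everywhere. Under (R2b), they hold up to null sets, which is unavoidable because a measurable $\hat f$ can be altered on a null set.

**Proof sketch.** Likelihood ratios give $T_i(n_i)=\sum_k A_{ik}\hat T_k(\hat n_k)+c_i$ with constant $2\times2$ matrices $A_{ik}$. The velocities $A_{ik}\hat T_k'(\hat n_k)$ are independent, and each is a multiple of $T_i'(n_i)$. Two nonzero blocks $A_{ik}$ would confine all these velocities, and hence $T_i$, to a line. So each $n_i$ corresponds to one $\hat n_k$, and the label selects corresponding coordinates in the two models. Appendices A.2 and A.3 give the full proof.

**Intuition.** A point confined to a curve has only one direction in which to move. If two independent controls both move it, that direction is determined by either control alone. It then cannot change, so the curve cannot bend.

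## 5 Further Discussion

### 5.1 Scope of the Argument

**Statistics without curvature.** The asymmetric Laplace family has $T(r)=(r,|r|)$ and satisfies (R1) and (R2b). Here $T''=0$ a.e., so the linear independence required by the second-order argument fails, while Proposition 4.2 applies.

**Other uses of the label.** Step II shows, without using labels, that $n_i$ and $\hat n_{\pi(i)}$ determine each other for a permutation $\pi$. All conditional independences and mutual informations among sets of coordinates and $y$ are therefore preserved. Any rule based on them that singles out $C$ in the true model singles out $\pi(C)$ in the estimated one, and may replace (D).

### 5.2 Limitations

Like the original, the result concerns exact matching of population distributions and requires $2\ell+1$ sufficiently varied domains. Proposition 4.1 shows that neither regularity condition can simply be deleted. We do not claim that they are the weakest possible.

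## 6 Conclusion

Partial identifiability under LCS follows from a likelihood ratio, one differentiation, and the independence of the latent noises. This argument proves the theorem of Liu et al. without importing an identifiability theorem. For the standard families, it also removes all smoothness assumptions on the mixing function.

## References

- J. Aczél. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.
- A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Hyvärinen, H. Sasaki and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
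- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- L. Kong et al. Partial identifiability for domain adaptation. *ICML*, 2022. arXiv:2306.06510.
- Z. Li et al. Subspace identification for multi-source domain adaptation. *NeurIPS*, 2023.
- Y. Liu, Z. Zhang, D. Gong, M. Gong, B. Huang, A. van den Hengel, K. Zhang and J. Q. Shi. Latent covariate shift: Unlocking partial identifiability for multi-source domain adaptation. *TMLR*, 2025. arXiv:2208.14161.
- W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.
- P. Sorrenson, C. Rother and U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*, 2020.
- P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023.
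- S. Yi, Y. Lu, C. Squires and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## Appendix

### A.1 The Proof of Proposition 4.1

Take $\ell=2$, $C=\{1\}$, identity maps $f$ and $g$, Gaussian $\varepsilon$, and $y=\mathbf 1\{|n_1|>1\}$. Both coordinates use $q_i=1$ and the same statistic $T$, specified below. Five affinely independent parameter vectors in $(-\infty,0)^4$ give (iii).

Let $\phi$ be an area-preserving bijection of $\mathbb R^2$ that preserves $T(t_1)$, $T(t_2)$ and the set $\{|t_1|>1\}$. Set $\hat f=\phi$ and leave the rest of the model unchanged. Then $\phi$ preserves every $p_u$, and $y=\mathbf 1\{|\hat n_1|>1\}$. Hence the two models have the same $p(x,y\mid u)$, and (D) holds with $z_c=n_1$ and $\hat z_c=\hat n_1$.

*A pair satisfying (R1).* Take $T(r)=(r^2,r^4)$. Let $\phi(t)=-t$ if $t_1t_2<0$, and $\phi(t)=t$ otherwise. Then $n_1=|\hat n_1|\operatorname{sgn}\hat n_2$ almost surely, which $\hat n_1$ does not determine.

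*A pair satisfying (R2).* Take $T(r)=\big((r-1)_+^2,\,(-r-1)_+^2\big)$, which vanishes on $[-1,1]$. Let $\phi$ rotate the circle of radius $\rho$ about the origin by an angle $\theta(\rho)$, a familiar construction in nonlinear ICA (Hyvärinen and Pajunen, 1999). Choose $\theta$ smooth, compactly supported in $(0,1)$, and equal to a quarter turn on $[1/3,2/3]$. Then $\phi$ is a diffeomorphism, and $n_1=-\hat n_2$ on an annulus. Again $\hat n_1$ does not determine $n_1$. ∎

### A.2 The Proof of Proposition 4.2 under (R2a)

**Step I: Likelihood ratios.** The characteristic function of $x$ is that of $\varepsilon$ times that of the noise-free observation. By (i), the latter factor agrees in the two models a.e., and hence everywhere by continuity. So the noise-free observations have the same law, and $\hat n$ has density $\hat p_u$ in domain $u$. All the densities are positive, so "almost surely" (a.s.) means the same in every domain, and the same as "a.e." in either $n$ or $\hat n$.

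Since $n$ and $\hat n$ determine each other, $p_u(n)/p_{u_0}(n)$ and $\hat p_u(\hat n)/\hat p_{u_0}(\hat n)$ are versions of the same Radon–Nikodym derivative. Take logarithms at $u=u_1,\dots,u_{2\ell}$ and stack the statistics. This gives $L^\top T(n)=\hat L^\top\hat T(\hat n)+b$ a.s., for a constant $b$. By (iii), there are constant $2\times2$ matrices $A_{ik}$ and vectors $c_i$ with

$$T_i(n_i)=\sum_{k=1}^{\ell}A_{ik}\hat T_k(\hat n_k)+c_i\qquad\text{a.s.}\tag{4}$$

**Step II: Parallel tangents.** Fix $i$ and work in domain $u_0$. Since $n_i=\phi_i(\hat n)$, both sides of (4) are differentiable at almost every $\hat n$ (using Rademacher's theorem if $\phi$ is locally Lipschitz). They agree on a dense set, so their derivatives agree wherever both exist:

$$w_k:=A_{ik}\hat T_k'(\hat n_k)=\partial_k\phi_i(\hat n)\,T_i'(n_i)\qquad\text{a.s.}\tag{5}$$

The first expression shows that $w_1,\dots,w_\ell$ are independent. The second shows that they are a.s. parallel.

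*Claim: exactly one of $A_{i1},\dots,A_{i\ell}$ is nonzero.*

No $v\ne0$ satisfies $v^\top A_{ij}=0$ for all $j$, since (4) would then make $v^\top T_i$ constant a.e., contrary to (R1). In particular, some block is nonzero.

Suppose $A_{ik}$ and $A_{im}$ are both nonzero, with $k\ne m$. By (R1), each of $w_k$ and $w_m$ is nonzero with positive probability. By independence and Fubini's theorem, we can fix a nonzero value of $w_k$ whose span $D$ a.s. contains every $w_j$ with $j\ne k$. Fixing in the same way a nonzero value of $w_m$ in $D$ shows that $w_k\in D$ a.s. as well. Take $v\ne0$ orthogonal to $D$. For every $j$ we have $v^\top A_{ij}\hat T_j'=0$ a.e., so $v^\top A_{ij}=0$ by (R1). We have just excluded this, which proves the claim.

Let $A_{i\pi(i)}$ be the nonzero block. As $T_i'(n_i)\ne0$ a.s., (5) gives $\partial_k\phi_i=0$ a.e. for $k\ne\pi(i)$. A differentiable or locally Lipschitz function on an interval whose derivative vanishes a.e. is constant (Rudin, 1987, Theorems 7.20 and 7.21). So $\phi_i$ is constant along almost every line in direction $k$, and along all of them by continuity. Thus, everywhere,

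$$n_i=h_i(\hat n_{\pi(i)})\tag{6}$$

for a function $h_i$ of one variable. Since $\phi$ is injective, every coordinate of $\hat n$ occurs in (6) for some $i$, so $\pi$ is a permutation. Since $\phi$ is bijective, so is each $h_i$.

**Step III: Labels.** The variables $n_i$ and $\hat n_{\pi(i)}$ determine each other. In any domain, one is therefore independent of $y$ exactly when the other is. By (D), $\hat C=\pi(C)$. The maps $h_i$ with $i\in C$ then form an invertible map $H$ with $n_c=H(\hat n_c)$, and

$$z_c=\big(g_c\circ H\circ\hat g_c^{-1}\big)(\hat z_c).\qquad∎$$

### A.3 The Proof of Proposition 4.2 under (R2b)

Regularity of $\phi$ was used only to show that the $w_k$ are parallel, and to pass from the Claim to (6) with invertible $h_i$. We now obtain both facts for a Borel $\phi$. The first follows from the standard observation that transversal intersections are isolated.

**Lemma A.1.** *Let $\gamma$ and $\alpha$ map open intervals into $\mathbb R^2$. There are only countably many pairs $(r,s)$ such that $\gamma(r)=\alpha(s)$ and the derivatives $\gamma'(r),\alpha'(s)$ exist and are linearly independent.*

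*Proof.* At such a pair,

$$\gamma(r+a)-\alpha(s+b)=a\gamma'(r)-b\alpha'(s)+o(|a|+|b|),$$

which is nonzero for all small $(a,b)\ne(0,0)$. The pairs therefore form a discrete subset of the plane, and such a set is countable. ∎

**The velocities are parallel.** Fix $i$, $k$ and all coordinates of $\hat n$ except $s=\hat n_k$. The right side of (4) becomes a curve $\alpha(s)$ with velocity $w_k$. Apply Lemma A.1 with $\gamma=T_i$. There are only countably many $s$ at which (4) holds while $T_i'(n_i)$ and $w_k$ exist and are linearly independent. By Fubini's theorem, these two vectors are a.s. linearly dependent. Since $T_i'(n_i)\ne0$ a.s., every $w_k$ is a.s. a multiple of it. The Claim follows exactly as before.

**The coordinates determine each other.** The sum in (4) now has a single term. Inverting $T_i$ gives (6) a.s., with $h_i$ Borel. Hence $\hat n=\phi^{-1}(n)$ is a.s. a function of the coordinates indexed by the range of $\pi$. A coordinate outside that range would be both a function of those coordinates and independent of them. It would then be a.s. constant, although it has a density. So $\pi$ is a permutation.

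Finally, write $\hat n_{\pi(i)}=\psi(n_i,n_{-i})$, where $\psi$ is the corresponding component of $\phi^{-1}$ and $n_{-i}=(n_j)_{j\ne i}$. By (6), $n_{-i}$ is independent of $(n_i,\hat n_{\pi(i)})$. Fubini's theorem gives a fixed value $a$ with $\hat n_{\pi(i)}=\psi(n_i,a)$ a.s. Thus $h_i$ is invertible up to null sets, and Step III applies unchanged. ∎
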